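\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\tub}{\mathrm{Tub}}

\title{Ollivier-Ricci Curvature of Shortcut Edges:\\ A Simple Proof Using Short Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Saidi, Hickok and Blumberg that, as sampling noise vanishes, all shortcut edges in the nearest neighbor graph of a sampled manifold have Ollivier-Ricci curvature at most $-1$ with high probability. The proof has two steps: no cycle of length at most five contains exactly one shortcut edge, and a random point is unlikely to create a shortcut edge. It replaces the bound $-1$ by the exact value $-2$, and the two noise parameters may vanish at any relative rate. In the order of limits used in the original proof, it also applies after conditioning on a given shortcut edge, and it extends to samples that grow arbitrarily fast.
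\end{abstract}

\section{Introduction}

A nearest neighbor graph is a useful model of a data manifold only if its edges follow the manifold. Noise can spoil this by pulling together points from two distant branches. The \textsc{ORC-ManL} algorithm of \citet{SHB} looks for the resulting ``shortcut edges'' among the edges of very negative Ollivier-Ricci curvature (ORC). Its main guarantee, Theorem 3.1 of that paper, is that in the small-noise limit every shortcut edge has ORC at most $-1$ with probability tending to $1$.

The original proof separates the neighborhoods of the two endpoints in the ambient space. It first bounds the angle between a shortcut edge and the normal space, through a long computation with osculating circles (Lemma A.3 there). It then evaluates the limit of an iterated Gaussian integral over a tilted spherical cap, treating the manifold as locally flat (Lemma A.4 there).

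We measure along the manifold instead, and both computations become unnecessary. A shortcut edge spans a greater geodesic distance than any four ordinary edges together. Unless a second shortcut edge is available, each neighbor of one endpoint is therefore three hops from each neighbor of the other, and the ORC is $-2$.

\subsection{Contributions}

We prove the shortcut theorem under its original hypotheses, without using any lemma from \citet{SHB}. The geometric input is a classical chord inequality, which we reprove, and textbook facts about geodesics and tubular neighborhoods. The proof shows that, in the limit in which the theorem is stated, shortcut edges are usually absent. We therefore also prove two versions in which they are present: one conditional on a given shortcut edge, and one for large samples. An example shows that the proviso in the conditional version cannot be dropped. The two other theorems of \citet{SHB}, on non-shortcut edges and on filtered graph distances, are not treated here.

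\subsection{Related Work}

\textbf{Graph Pruning.} The model and the theorem are due to \citet{SHB}, and theirs is the only earlier proof we know. \citet{EmbedOR} show that edges between different components are negatively curved in another noise model, where random edges are added to a noiseless graph. \citet{ILH} adapt the pruning algorithm to a different curvature. The idea that a shortcut can be recognized because its endpoints have few common neighbors appears earlier in \citet{PSTW}.

\textbf{Ollivier-Ricci Curvature.} ORC is due to \citet{Oll}. It is well known that the ORC of an edge is governed by the triangles, quadrilaterals and pentagons through it, and takes its tree value when there are none \citep{JL,BM}. Our step is to show that the geometry of a shortcut edge excludes these cycles.

\textbf{Chords and Geodesics.} The chord inequality below goes back to Schwarz and \citet{Schur}, and its proof by projection onto the midpoint tangent is classical. \citet{BSLT} use it in manifold learning, and \citet{SHB} apply their version to filtered graph distances.

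\section{Background and Definitions}

\subsection{Riemannian Geometry}

\textbf{Embedding Parameters.} Throughout, $\man\subset\R^D$ is a smooth compact submanifold of dimension $m\geq1$, without boundary and possibly disconnected. Its normalized volume measure is $\nu$. Its geodesic distance $d_\man$ is infinite between different components. The \emph{minimum radius of curvature} $r=r_0(\man)$ is the largest number such that $\|\ddot\gamma\|\leq 1/r$ for all unit-speed geodesics $\gamma$. The \emph{minimum branch separation} $s=s_0(\man)>0$ is the infimum of $\|p-q\|$ over pairs with $d_\man(p,q)>\pi r$. If there are no such pairs, there will be no shortcut edges and nothing to prove, so we take $s<\infty$.

\begin{prop}\label{prop:chord}
If $d_\man(p,q)=\ell\leq2\pi r$, then $\|p-q\|\geq 2r\sin\bigl(\ell/(2r)\bigr)$.
\end{prop}

\textbf{Noisy Samples.} Let $\tub_\tau(\man)$ be the set of points within distance $\tau$ of $\man$. For $z$ in this tube, write $\bar z$ for the nearest point of $\man$, which is unique when $\tau$ is small. Samples are drawn from the probability density
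\[
\rho(z)\propto \exp\Bigl(-\frac{\|z-\bar z\|^2}{2\sigma^2}\Bigr),\qquad z\in\tub_\tau(\man).
\]
We compare $\rho$ with a \emph{reference law} on pairs $(p,v)$. Under it, $p\sim\nu$, and $v$ is a centered Gaussian with covariance $\sigma^2I$ in the normal space at $p$, conditioned on $\|v\|\leq\tau$.

\begin{prop}\label{prop:tube}
There is $\tau_0\in(0,r/12]$, depending only on $\man$, such that the following holds for all $\tau\leq\tau_0$ and $\sigma>0$. If $z\sim\rho$, then $(\bar z,z-\bar z)$ has density between $1/2$ and $2$ with respect to the reference law. In particular, for measurable $U\subset\man$,
\[
\tfrac12\nu(U)\leq\Prob[\bar z\in U]\leq2\nu(U),\qquad\text{and}\qquad \E\|z-\bar z\|^2\leq2D\sigma^2 .
\]
\end{prop}

\subsection{Nearest Neighbor Graphs and Shortcut Edges}

The nearest neighbor graph $G$ of a finite subset of the tube joins two distinct points when their Euclidean distance is at most $\epsilon$.

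\begin{definition}[\citealp{SHB}]
We call an edge $(x,y)$ of $G$ a shortcut edge when $d_\man(\bar x,\bar y)>(\pi+1)r$, and an ordinary edge otherwise.
\end{definition}

\subsection{Ollivier-Ricci Curvature}

Let $d_G$ count hops in $G$. For an edge $(x,y)$, let $\mu_x$ be uniform on the neighbors of $x$ other than $y$, and let $\mu_y$ be uniform on the neighbors of $y$ other than $x$. The variant of ORC in \citet{SHB} is
\[
\kappa(x,y)=1-W(\mu_x,\mu_y),\qquad W(\mu_x,\mu_y)=\min\E\,d_G(a,b),
\]
where the minimum is over couplings of $a\sim\mu_x$ and $b\sim\mu_y$. This requires each endpoint to have another neighbor. All statements about $\kappa$ refer to edges for which it is defined.

\section{Method and Theoretical Results}

We keep the hypotheses of \citet{SHB}. For a constant $\lambda\in(0,1)$, they are
\begin{enumerate}
\item $2\tau<\epsilon$ and $3\tau<\min\{r,s\}$;
\item $\epsilon<\min\bigl\{\sqrt{(s-\tau)^2-\tau^2},\ \frac2\pi(r-\tau)\sqrt{24\lambda},\ r\bigr\}$.
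\end{enumerate}
Let $\sigma_i\to0^+$ and $\tau_i\to0^+$, and let $\epsilon_i$ be any radii, constant or not, for which these hypotheses hold. Let $G_i$ be the graph with radius $\epsilon_i$ on $n$ independent draws from $\rho$ with parameters $\sigma_i,\tau_i$.

Part (a) below is Theorem 3.1 of \citet{SHB}, with $n$ fixed as in their proof. That proof works with a given shortcut edge and sends $\sigma\to0$ before $\tau\to0$. Part (b) covers this conditional reading as well.

\begin{thm}[Curvature of Shortcut Edges]\label{thm:main}
Fix $n$.
\begin{enumerate}
\item[(a)] With probability tending to $1$, every shortcut edge $(x,y)$ of $G_i$ has $\kappa(x,y)=-2$, and in particular $\kappa(x,y)\leq-1$.
\item[(b)] Suppose that $\sigma_i/\tau_i^2\to0$ or that $s\neq r$. Then the same conclusion holds if two of the points are placed at the ends of an arbitrary shortcut edge $(x_i,y_i)$ and only the other $n-2$ are random.
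\end{enumerate}
\end{thm}

The deterministic step of the proof (Lemma~\ref{lem:cycles}) shows that a lone shortcut edge has curvature $-2$. The probabilistic step starts from the triangle inequality. Since $\epsilon<s-\tau$, every shortcut edge $(x,y)$ satisfies
\begin{equation}\label{eq:squeeze}
s\ \leq\ \|\bar x-\bar y\|\ \leq\ \|x-\bar x\|+\epsilon+\tau\ \leq\ \epsilon+2\tau\ <\ s+\tau .
\end{equation}
Thus $x$ must lie a definite distance off the manifold, which is unlikely when $\sigma\ll\tau^2$ (Lemma~\ref{lem:height}). These two lemmas already prove the theorem in the original order of limits. For other rates, we use that $\bar y$ must lie in a thin spherical shell around $\bar x$ (Lemma~\ref{lem:shell}).

\begin{rmk}
If $\epsilon$ is constant, then \eqref{eq:squeeze} rules out shortcut edges as soon as $2\tau_i<s-\epsilon$. In that case (a) holds whatever the sample sizes are. If $\epsilon_i$ varies, shortcut edges can have positive probability for every $i$, but our proof shows that this probability tends to $0$ when $n$ is fixed. The information about curvature is therefore in (b), and in the next theorem.
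\end{rmk}

\begin{thm}[Large Samples]\label{thm:large}
Suppose that $\sigma_i/\tau_i^2\to0$ and that the sample size $n_i$ tends to infinity, at any rate. For each $\eta>0$, with probability tending to $1$, every shortcut edge of $G_i$ has $\kappa\leq-2+\eta$.
\end{thm}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Examples}

Both manifolds below have $s=1\leq r$. We take $\lambda=1/2$ and $\epsilon=1-3\tau/2$, which satisfy the hypotheses for $\tau\leq1/12$.

\subsection{Concentric Circles}

For concentric circles of radii $10$ and $11$ in the plane, $r=10$ and $s=1$. Two points on a common ray at radii $10+0.9\tau$ and $11-0.9\tau$ form a shortcut edge, and so do all nearby pairs. Theorem~\ref{thm:main}(b) applies to any of these edges. If $\sigma_i=\tau_i^3$ and $n_i$ grows fast enough, then $G_i$ contains shortcut edges with probability tending to $1$, and Theorem~\ref{thm:large} applies to all of them at once.

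\subsection{Linked Circles}

The proviso in Theorem~\ref{thm:main}(b) cannot be dropped. Let $\man$ be the union of the circles $(\cos\theta,\sin\theta,0)$ and $(1+\cos\theta,0,\sin\theta)$. Every point of the second is at distance $1$ from the first, so $r=s=1$. Take $\sigma=\tau$, $n=3$, and the shortcut edge with $x=(\tau,0,0)$ and $y=(1-\tau,0,0)$.

By Proposition~\ref{prop:tube}, with probability bounded below as $\tau\to0$, the third point $z$ has $\bar z=(\cos\theta,\sin\theta,0)$ with $|\theta|\leq1/2$ and $\langle z-\bar z,\bar z\rangle\leq-3\tau/4$. Then $\cos\theta\geq7/8$, so
\[
\|z-x\|^2\leq1-2\bigl(\tfrac34+\tfrac78\bigr)\tau+4\tau^2<\epsilon^2,
\qquad \|z-y\|\leq\tfrac12+2\tau<\epsilon .
\]
On this event $\mu_x=\mu_y$, and $\kappa(x,y)=+1$.

\section{Conclusion}

A shortcut edge is negatively curved because ordinary edges cannot complete it to a short cycle, and small noise leaves too few other shortcut edges to do so. The limiting curvature is $-2$, the value that \citet{SHB} observe in their convergence experiments. Like their theory, our results concern $\epsilon$-radius graphs and do not cover the $k$-nearest neighbor rule.

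\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

After discarding finitely many indices, we may assume $\tau_i\leq\tau_0\leq r/12$. Write $B$ for the set of vertices that lie on a shortcut edge. For $x\in\tub_{\tau_i}(\man)$, let
\[
h_i(x)=\Prob_{z\sim\rho}\bigl[x\text{ and }z\text{ form a shortcut edge}\bigr],
\qquad \E h_i=\E_{x\sim\rho}\,h_i(x).
\]

\subsubsection{Theorems \ref{thm:main} and \ref{thm:large}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By a union bound over pairs, the probability that some shortcut edge has a randomly drawn endpoint is at most $n^2\,\E h_i$ in (a) and at most $n^2\sup h_i$ in (b). These bounds tend to $0$, by Lemma~\ref{lem:height} if $\sigma_i/\tau_i^2\to0$ and by Lemma~\ref{lem:shell} otherwise. Outside this event there are no shortcut edges in (a), and $(x_i,y_i)$ is the only one in (b). In the latter case $\mu_{x_i}(B)=\mu_{y_i}(B)=0$, so Lemma~\ref{lem:cycles} gives $\kappa(x_i,y_i)=-2$.
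\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Cover $\man$ by finitely many nonempty relatively open sets $U$ of Euclidean diameter at most $s/2$, and put $c=\frac14\min_U\nu(U)$. By Proposition~\ref{prop:tube}, a sample projects into a given $U$ with probability at least $2c$. By Chebyshev's inequality, with probability tending to $1$, each $U$ receives at least $cn_i+2$ projections.

Suppose that this happens and that $G_i$ has a shortcut edge. For large $i$, \eqref{eq:squeeze} gives $\epsilon_i\geq s-2\tau_i\geq s/2+2\tau_i$. Points that project into the same $U$ are then adjacent, so every degree is at least $cn_i+1$. By Lemma~\ref{lem:cycles}, all shortcut edges satisfy
\[
\kappa\leq-2+\frac{6|B|}{cn_i}.
\]
Finally, $\E|B|/n_i\to0$ by Lemma~\ref{lem:height}, so $|B|/n_i\to0$ in probability.
\end{proof}

\subsubsection{Lemmata}

The first lemma holds for any finite set of points in the tube.

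\begin{lemma}\label{lem:cycles}
If $\tau\leq r/12$ and $\epsilon<r$, then every shortcut edge $(x,y)$ satisfies
\[
-2\ \leq\ \kappa(x,y)\ \leq\ -2+3\bigl(\mu_x(B)+\mu_y(B)\bigr).
\]
\end{lemma}

\begin{proof}
Every edge $(u,v)$ has $\|\bar u-\bar v\|\leq\epsilon+2\tau<7r/6<2r\sin(\pi/5)$. By Proposition~\ref{prop:chord}, $d_\man(\bar u,\bar v)$ cannot lie in $[2\pi r/5,\,8\pi r/5]$. This interval contains $(\pi+1)r$. Hence
\[
d_\man(\bar u,\bar v)<\frac{2\pi r}5\ \text{ for ordinary edges},\qquad
d_\man(\bar u,\bar v)>\frac{8\pi r}5\ \text{ for shortcut edges}.
\]
By the triangle inequality for $d_\man$, no walk of at most four ordinary edges joins $x$ to $y$.

Let $a$ and $b$ lie in the supports of $\mu_x$ and $\mu_y$. The walk $a,x,y,b$ gives $d_G(a,b)\leq3$. Suppose that $a,b\notin B$ and $d_G(a,b)\leq2$. Then there is a walk $x,a,\dots,b,y$ with at most four edges. Each of them touches $a$ or $b$ and is therefore ordinary, a contradiction. So $d_G(a,b)=3$ whenever $a,b\notin B$. Under any coupling this has probability at least $1-\mu_x(B)-\mu_y(B)$, and thus
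\[
3\bigl(1-\mu_x(B)-\mu_y(B)\bigr)\leq W(\mu_x,\mu_y)\leq3. \qedhere
\]
\end{proof}

The second lemma handles the case in which $\sigma$ vanishes first.

\begin{lemma}\label{lem:height}
Every endpoint of a shortcut edge lies in $H_i=\{z:\|z-\bar z\|>\tau_i^2/(2s)\}$, and
\[
\sup h_i\ \leq\ \Prob_{z\sim\rho}[z\in H_i]\ \leq\ 8Ds^2\sigma_i^2/\tau_i^4 .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. By \eqref{eq:squeeze} and hypothesis 2, an endpoint $z$ satisfies
\[
\|z-\bar z\|\geq s-\tau-\epsilon=\frac{(s-\tau)^2-\epsilon^2}{s-\tau+\epsilon}>\frac{\tau^2}{2s}.
\]
Now apply Markov's inequality, using $\E\|z-\bar z\|^2\leq2D\sigma^2$ from Proposition~\ref{prop:tube}.
\end{proof}

The third lemma is needed only to allow other rates. It holds for arbitrary $\sigma_i$.

\begin{lemma}\label{lem:shell}
We have $\E h_i\to0$. If $s\neq r$, then also $\sup h_i\to0$.
\end{lemma}

\begin{proof}
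For $p\in\man$, let $S(p,t)=\nu\{q:s-t\leq\|q-p\|\leq s+t\}$, which decreases to $S(p,0)$ as $t\downarrow0$. By \eqref{eq:squeeze} and Proposition~\ref{prop:tube},
\[
h_i(x)\leq2S(\bar x,\tau_i).
\]

We claim that a sphere with any center $w\in\R^D$ and radius $R<r$ meets $\man$ in a $\nu$-null set. Along a unit-speed geodesic $\gamma$, the function $f=\|\gamma-w\|^2$ satisfies
\[
f''=2+2\langle\gamma-w,\ddot\gamma\rangle\geq2-2R/r>0\qquad\text{wherever }f=R^2 .
\]
So every geodesic meets the sphere only at isolated times. Integrating in geodesic polar coordinates about one point of each component proves the claim.

\emph{Case $s>r$.} By \eqref{eq:squeeze}, a shortcut edge forces $s\leq\epsilon_i+2\tau_i<r+2\tau_i$. Hence $h_i=0$ for large $i$.

\emph{Case $s<r$.} The claim gives $S(p,0)=0$ for every $p$. If $\sup h_i$ did not tend to $0$, compactness would give a subsequence of points $x_i$ with $h_i(x_i)$ bounded away from $0$ and $\bar x_i\to p$. But $S(\bar x_i,\tau_i)\leq S(p,\tau_i+\|\bar x_i-p\|)\to0$, a contradiction.

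\emph{Case $s=r$.} The intersection of two distinct spheres of radius $r$ lies on a smaller sphere about the midpoint of their centers. By the claim, their traces on $\man$ are disjoint up to a null set, so only countably many such traces have positive measure. Thus $S(p,0)=0$ for almost every $p$. Proposition~\ref{prop:tube} and dominated convergence give $\E h_i\leq4\int S(p,\tau_i)\,d\nu(p)\to0$.
\end{proof}

\subsubsection{Propositions}

Both propositions are standard, and we include their proofs for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:chord}]
Let $\gamma:[-\ell/2,\ell/2]\to\man$ be a unit-speed minimizing geodesic from $p$ to $q$. Its tangent moves on the unit sphere at speed at most $1/r$, so the angle between $\dot\gamma(t)$ and $\dot\gamma(0)$ is at most $|t|/r\leq\pi$. Therefore
\[
\|q-p\|\geq\langle q-p,\dot\gamma(0)\rangle\geq\int_{-\ell/2}^{\ell/2}\cos(t/r)\,dt=2r\sin\frac{\ell}{2r}. \qedhere
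\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
By the tubular neighborhood theorem \citep{Lee}, for small $\tau$ the map $(p,v)\mapsto p+v$ is a diffeomorphism from the normal vectors of length at most $\tau$ onto $\tub_\tau(\man)$, with inverse $z\mapsto(\bar z,z-\bar z)$. Its Jacobian $J$, relative to volume on $\man$ and Lebesgue measure on the normal spaces, is continuous and equals $1$ at $v=0$. By compactness, $2/3\leq J\leq4/3$ for small $\tau$. The density of $(\bar z,z-\bar z)$ with respect to the reference law is $J$ divided by its mean under that law, so it lies in $[1/2,2]$. For the moment bound, note that conditioning on $\|v\|\leq\tau$ can only lower the Gaussian second moment $(D-m)\sigma^2$.
\end{proof}

\end{document}
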